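# A Short Proof of Global Convergence for the Infinite Population Model of Cooperative Coevolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of a theorem of Vo, Panait, and Luke on the infinite population model of cooperative coevolution. The model has finite genotype sets, maximum-of-$N$ fitness, and tournaments of size at least two. The theorem says that if the global optimum is unique and $N$ is large enough, then the model converges to it from a uniformly random start with probability greater than $1-\epsilon$. Our proof keeps the mechanism of the original but needs only a telescoping sum and one inequality that persists from generation to generation. It also gives an explicit sufficient value of $N$.

**Categories and Subject Descriptors:** G.1.6 [Optimization]: Global Optimization

**General Terms:** Theory

**Keywords:** Cooperative Coevolution, Evolutionary Game Theory, Tournament Selection

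## 1. INTRODUCTION

We revisit a convergence guarantee for a model shared by Cooperative Coevolutionary Algorithms (CCEAs) and univariate Estimation of Distribution Algorithms (EDAs). The model consists of $M$ infinite populations over finite genotype sets. Each genotype is scored by its expected best reward over $N$ random collaborations, and each population is updated by tournaments of size $H\ge2$. Vo, Panait, and Luke [7, Theorem 1] showed that, with a unique global optimum and uniformly random initial populations, the probability of converging to that optimum tends to 1 as $N$ grows.

Their proof takes several pages. It estimates the extreme coordinates of a random point in a simplex, bounds an order-statistic sum term by term, carries two inequalities through an induction, and identifies the limit from a fixed-point equation. We prove the whole theorem, with any number of populations, arbitrary real rewards, and arbitrary ties below the optimum, using one elementary lemma and a few lines of argument.

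Section 2 reviews earlier work and defines the model, and Section 3 recalls its reading as an EDA. Section 4 explains the argument and compares it with the original. The formal statements and proofs follow the conclusion, in Section 6.

## 2. COOPERATIVE COEVOLUTION

A CCEA [6] assigns each component of a solution to its own population, so an individual can only be evaluated together with collaborators from the other populations. Wiegand [8] showed that averaging over collaborators can draw the populations to a broad suboptimal peak, a behavior he called *relative overgeneralization*.

One remedy is to score an individual by its best collaboration. Panait, Tuyls, and Luke [5] proved a convergence guarantee for the best of $N$ random collaborations with two populations, and Vo, Panait, and Luke [7] extended it to $M$ populations. Panait [4] gives a further treatment of such guarantees. More recent convergence results concern other models: Duan et al. [2] treat cooperative coevolution as a continuous game.

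### 2.1 The Evolutionary Game Theory Infinite Population Model

There are $M\ge2$ populations. Population $p$ has a finite genotype set $X_p$ of size $n_p$, and its state at generation $t$ is a probability vector ${}_px^{(t)}$ on $X_p$. Its collaborator tuples form the set $Y_p=\prod_{r\ne p}X_r$, and tuple $j\in Y_p$ has probability

$${}_py_j^{(t)}=\prod_{r\ne p}{}_rx_{j_r}^{(t)} .$$

Every joint solution in $X_1\times\dots\times X_M$ has a real reward. We write $a_{ij}$ for the reward of the solution formed from $i\in X_p$ and $j\in Y_p$.

Evaluation and selection both pick the best of several random draws, so we write that operation once. For a probability vector $\mu$ on a finite set $S$, a score $f:S\to\mathbb R$, and an integer $K\ge1$, define

$$B_K[\mu,f](s)=\mu(s)\,\frac{\mu\{f\le f(s)\}^K-\mu\{f<f(s)\}^K}{\mu\{f=f(s)\}}, \tag{1}$$

with value $0$ when $\mu(s)=0$. Here $\mu\{f\le v\}$ is the total mass of the elements with score at most $v$, and similarly for $<$ and $=$. The fitnesses and the next generation are

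$${}_pu_i^{(t)}=\sum_{j\in Y_p}a_{ij}\,B_N\big[{}_py^{(t)},a_{i\,\cdot}\big](j), \tag{2}$$

$${}_px^{(t+1)}=B_H\big[{}_px^{(t)},{}_pu^{(t)}\big]. \tag{3}$$

Substituting Equation 1 into Equations 2 and 3 gives exactly Equations 6 and 7 of [7].

## 3. UNIVARIATE ESTIMATION OF DISTRIBUTION ALGORITHMS

A univariate EDA stores one distribution per gene and samples the genes independently. As observed in [7], Equations 2–3 describe such an algorithm, with populations as genes and genotypes as alleles.

The practical EDA built on this observation in [7] differs from the model in two ways. It samples fitnesses instead of taking expectations, and it may move each distribution only a fraction $\alpha$ of the way to its updated value. Our argument also handles the second change (Corollary 2). We make no claim about the first.

## 4. CONVERGENCE OF THE INFINITE POPULATION MODEL

Suppose that every suboptimal solution falls short of the optimal reward by at least $\gamma>0$ and at most $\Gamma$. The fitness of a suboptimal genotype then falls short by at least $\gamma$, whatever its collaborators. The optimal genotype loses at most $\Gamma$, and only when all $N$ draws miss its optimal collaborators. It is therefore strictly fittest whenever

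$$\Gamma\cdot P(\text{all } N \text{ draws miss})<\gamma .$$

If this holds in every population, selection can only make such misses rarer. The inequality then holds forever, and the optimal proportions can be written in closed form.

### 4.1 Comparison and Results

The mechanism is due to [5, 7]: for large $N$ the optimal genotypes start out fittest, grow by the rule $z\mapsto1-(1-z)^H$, and so stay fittest. Our fitness bound has the same form as Inequality 12 of [7]. The order-statistic description of tournaments and the solution of their recurrence are classical; see Goldberg and Deb [3] and Blickle and Thiele [1]. Our contribution is to remove the following work.

| Step | Proof in [7] | Proof here |
|---|---|---|
| Initialization | Two lemmas bound every proportion away from 0 and 1, using uniform spacings and independence | The optimal proportions are almost surely positive |
| Fitness | The order-statistic sum is expanded, split by the sign of the reward, and bounded in stages | The weights sum to 1, so the bound takes one line |
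| Induction | Two inequalities, using a constant from the initialization lemmas | One inequality about the current state |
| Limit | Monotone convergence, a fixed-point equation, and exclusion of the root 0 | Read off from the closed form |

We know of no shorter proof. The detailed comparison is with [7] only; our account of [4, 5] rests on their abstracts and on the description of [5] in [7].

Because only positivity is used, the initial populations need not be uniform or independent. It is enough that each almost surely contains its optimal genotype. Some such condition is necessary, since Equation 3 never restores an absent genotype.

## 5. CONCLUSION

For finite genotype sets and a unique optimum, the convergence theorem of [7] comes down to one inequality, which holds at the start with high probability and which selection preserves. The argument relies on infinite populations and exact expected fitnesses. With sampled fitnesses an optimal genotype can lose ground by chance, so a guarantee for the practical algorithm would need a further estimate.

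## 6. PROOFS

Lemma 1 and the proof of Theorem 1 are the entire argument. The two corollaries are by-products.

**Notation.** Let $(i_1^*,\dots,i_M^*)$ be the unique global optimum and $a^*$ its reward. There are finitely many joint solutions, so we may fix $0<\gamma\le\Gamma$ such that every other solution has its reward in $[a^*-\Gamma,\;a^*-\gamma]$.

For a given population $p$, write $i^*=i_p^*$ and $j^*=(i_r^*)_{r\ne p}$. Their proportions are

$$z_p^{(t)}={}_px_{i^*}^{(t)},\qquad q_p^{(t)}={}_py_{j^*}^{(t)}=\prod_{r\ne p}z_r^{(t)} .$$

The model *converges to the global optimum* if $z_p^{(t)}\to1$ for every $p$.

**LEMMA 1.** *$B_K[\mu,f]$ is a probability vector. If $s$ is the unique maximizer of $f$, then this vector gives the elements other than $s$ total weight $(1-\mu(s))^K$.*

PROOF. The weights in Equation 1 are nonnegative. Let $v_1<\dots<v_m$ be the values of $f$, and put $F_0=0$ and $F_l=\mu\{f\le v_l\}$. The elements of score $v_l$ have total weight $F_l^K-F_{l-1}^K$. By telescoping, those of score at most $v_l$ have total weight $F_l^K$. Taking $l=m$ gives the first claim, and taking $l=m-1$ gives the second. $\square$

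**THEOREM 1.** *Suppose that the rewards have a unique global optimum. Let the initial populations be uniformly distributed on their simplices or, more generally, have any fixed joint distribution under which every $z_p^{(0)}$ is almost surely positive. Then for every $\epsilon>0$ there is an $N_\epsilon\ge1$ such that, for all $N\ge N_\epsilon$ and all $H\ge2$, the model in Equations 2–3 converges to the global optimum with probability greater than $1-\epsilon$.*

PROOF. Call generation $t$ *safe* if

$$\Gamma\big(1-q_p^{(t)}\big)^N<\gamma\quad\text{for every }p. \tag{4}$$

Almost surely every $z_p^{(0)}$ is positive, hence so is every $q_p^{(0)}$, and generation 0 is safe for all sufficiently large $N$. The events "generation 0 is safe" thus increase with $N$ to an event of probability 1. Choose $N_\epsilon$ so that their probability exceeds $1-\epsilon$ for all $N\ge N_\epsilon$. It remains to show that a safe start with every $z_p^{(0)}>0$ leads to convergence.

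Let generation $t$ be safe, and fix $p$. By Lemma 1, each fitness ${}_pu_i^{(t)}$ is a weighted average of the rewards $a_{ij}$. For $i\ne i^*$, all these rewards are at most $a^*-\gamma$. For $i=i^*$, the tuple $j^*$ is the unique maximizer, with reward $a^*$; the other tuples have total weight $(1-q_p^{(t)})^N$ and rewards at least $a^*-\Gamma$. Hence

$${}_pu_{i^*}^{(t)}\;\ge\;a^*-\Gamma\big(1-q_p^{(t)}\big)^N\;>\;a^*-\gamma\;\ge\;{}_pu_i^{(t)}\qquad\text{for all }i\ne i^*. \tag{5}$$

So $i^*$ is the unique fittest genotype, and Lemma 1 applied to Equation 3 gives

$$1-z_p^{(t+1)}=\big(1-z_p^{(t)}\big)^H. \tag{6}$$

Thus no $z_p$ decreases, so no $q_p$ decreases, and generation $t+1$ is safe. By induction, Equation 6 holds at every generation after a safe start, and

$$1-z_p^{(t)}=\big(1-z_p^{(0)}\big)^{H^t}\longrightarrow0\qquad\text{for every }p.\qquad\square$$

**COROLLARY 1.** *In Theorem 1, suppose that the initial populations are uniformly distributed and that $0<\epsilon<1$. Put $n=n_1+\dots+n_M$. Then $N_\epsilon$ may be any integer greater than $(n/\epsilon)^{M-1}\ln(\Gamma/\gamma)$.*

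PROOF. Let $\delta=\epsilon/n$. The part of the $p$-th simplex where $z_p^{(0)}\ge\delta$ is a copy of that simplex scaled by $1-\delta$. It therefore has probability $(1-\delta)^{n_p-1}>1-n_p\delta$. By the union bound, with probability greater than $1-\epsilon$ we have $z_p^{(0)}\ge\delta$ for every $p$. In that case generation 0 is safe for all $N\ge N_\epsilon$, because

$$\Gamma\big(1-q_p^{(0)}\big)^N\le\Gamma e^{-N\delta^{M-1}}<\gamma.\qquad\square$$

**COROLLARY 2.** *For any fixed $0<\alpha\le1$, Theorem 1 holds with the same choice of $N_\epsilon$ when Equation 3 is replaced by*

$${}_px^{(t+1)}=(1-\alpha)\,{}_px^{(t)}+\alpha\,B_H\big[{}_px^{(t)},{}_pu^{(t)}\big].$$

PROOF. Inequality 5 still holds in a safe generation. Writing $z=z_p^{(t)}$ and using $H\ge2$, we obtain in place of Equation 6

$$1-z_p^{(t+1)}=(1-\alpha)(1-z)+\alpha(1-z)^H\le(1-z)(1-\alpha z).$$

Again no $z_p$ decreases, so safety persists. After a safe start with every $z_p^{(0)}>0$, it follows that $1-z_p^{(t)}\le\big(1-\alpha z_p^{(0)}\big)^t\to0$. $\square$
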